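# Wrong Density, Right Shocks: Global consistency of a Student-t pseudo-likelihood in structural VARs with symmetric fat-tailed shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood estimation of a non-Gaussian SVAR requires a family of shock densities, which need not contain the true ones. We show that the Student-t likelihood, with degrees of freedom estimated on $[4,\infty]$, is globally consistent for the impact matrix under weak conditions. The shocks must be independent, symmetric and continuously distributed with finite variance, and all but at most one must have positive excess kurtosis. Their shapes are otherwise arbitrary, and symmetry can be dropped if the likelihood is applied to differenced residuals. The proof rests on a new entropy power inequality for best Student-t fits to symmetric variables. The choice of family matters: with estimated shape parameters, the symmetric Normal-inverse Gaussian likelihood is inconsistent for some shocks that satisfy all these conditions. So is the Student-t likelihood when its degrees of freedom are fixed, or estimated on $[1,\infty]$.

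## 1. Introduction

Does a fat-tailed likelihood recover fat-tailed shocks when it has the wrong shape? Independent shocks identify a structural vector autoregression (SVAR) if at most one of them is Gaussian (Comon, 1994). To estimate it, applied work commonly maximizes a parametric likelihood, often the Student-t (Lanne, Meitz and Saikkonen, 2017; Jarociński, 2024).

Junare (2026) uses the Normal-inverse Gaussian (NIG) family, which has the Gaussian on its boundary. His recommendation is to fit every shock from that family and let the estimated shape parameters decide which shock, if any, is Gaussian. His analysis assumes that the other shocks are NIG. We ask whether this strategy works when they are not.

Under misspecification, the true impact matrix still solves the limiting first-order conditions. The difficulty is that another mixture of the shocks may have a higher pseudo-likelihood. The estimator then misses the truth even though the model is identified.

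We obtain three results. *First*, the Student-t likelihood avoids this problem when its degrees of freedom are estimated on $[4,\infty]$. For independent, symmetric, continuously distributed shocks with finite variance, the true impact matrix is always a global maximizer of the limiting criterion, and we describe all the maximizers. Every shock with positive excess kurtosis is recovered, and uniqueness fails exactly when two or more shocks are best *fitted* by the Gaussian. Differencing the residuals extends consistency to skewed shocks.

*Second*, we prove the inequality behind this result. For independent variables of the kind just described, the entropy power inequality remains true when entropy is replaced by the expected negative log-likelihood of the best such Student-t fit.

*Third*, fat tails and a Gaussian boundary do not make a likelihood consistent. We construct symmetric leptokurtic shocks for which the symmetric NIG likelihood strictly prefers a 45-degree rotation to the truth. Similar examples defeat the Student-t likelihood when its degrees of freedom are fixed or may fall to one.

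The closest econometric results are those of Gouriéroux, Monfort and Renne (2017) and Fiorentini and Sentana (2023). They establish the first-order conditions under misspecification, and obtain consistency under high-level conditions that exclude other solutions. Local stability is studied by Pham and Garat (1997) and Amari, Chen and Cichocki (1997).

In independent component analysis, the belief that matching the sign of the kurtosis suffices is called the one-bit-matching conjecture. Liu, Chiu and Xu (2004) prove it for a truncated cumulant expansion of the criterion. It fails for fixed working densities; see Mathis and Douglas (2002). Global comparisons are available when the shocks themselves obey shape restrictions, such as being Gaussian scale mixtures (Palmer, Kreutz-Delgado and Makeig, 2010; Eskenazis, Nayar and Tkocz, 2018).

Other globally valid criteria use cumulants (Comon, 1994), nonparametric log-concave likelihoods (Samworth and Yuan, 2012), or Wasserstein distances (Jha, Besserve and Buchholz, 2026; Laplante, Ambroise and Humbert, 2026). To our knowledge, no earlier result gives global consistency of the exact Student-t likelihood from symmetry and the sign of the kurtosis.

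Section 2 presents the estimator and its asymptotic properties. Section 3 states the entropy power inequality, Section 4 gives the counterexamples, and Section 5 concludes. Proofs are in the appendices.

## 2. Identification under a Misspecified Likelihood

Consider the $n$-variable model
$$
y_t=\Pi_0z_t+u_t,\qquad u_t=B_0\varepsilon_t,\qquad z_t=(1,y_{t-1}',\dots,y_{t-p}')'.
$$

**Assumption 2.1.** The VAR is stable and stationary, and $B_0$ is nonsingular. The vectors $\varepsilon_t$ are i.i.d. Their components are mutually independent, with mean zero, unit variance and continuous distribution functions.

**Assumption 2.2.** Each shock is symmetric about zero.

The shocks may be multimodal, may lack densities, and need have no moments beyond the second.

### 2.1. Pseudo-maximum likelihood estimation

Let $f_\nu$ be the Student-t density with $\nu$ degrees of freedom, and let $f_\infty$ be the standard normal density. Fix $\nu_0\in[4,\infty)$. Write $u_t(\Pi)=y_t-\Pi z_t$, and let $W$ be a nonsingular matrix with unit-length rows $w_i'$. We maximize
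$$
\mathcal L_T=\log|\det W|+\frac1T\sum_{t=1}^T\sum_{i=1}^n\log\Big\{\sigma_i^{-1}f_{\nu_i}\big(w_i'u_t(\Pi)/\sigma_i\big)\Big\}\tag{2.1}
$$
over $W$, $\sigma_i>0$ and $\nu_i\in[\nu_0,\infty]$.

The *two-step* estimator sets $\Pi$ to its least squares estimate. The *joint* estimator also maximizes over $\Pi$ in a compact set containing $\Pi_0$. The fitted $\sigma_i$ need not estimate standard deviations. We therefore form $\hat B_T$ by multiplying each column of $\hat W^{-1}$ by the root mean square of the corresponding fitted shock, in the spirit of Fiorentini and Sentana (2023).

For a continuously distributed $X$ with finite variance, define
$$
h(X)=\min_{\sigma>0,\ \nu\in[\nu_0,\infty]}-\mathbb E\log\{\sigma^{-1}f_\nu(X/\sigma)\},\qquad N(X)=\frac{e^{2h(X)}}{2\pi e}.
$$
The minimum is attained (Appendix A.1), and we call a minimizer a *best fit*. We have $N(cX)=c^2N(X)$, and the Gaussian fit gives $N(X)\le\mathbb EX^2$.

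Call shock $j$ *detectable* if $N(\varepsilon_{j,t})<1$, that is, if some finite $\nu$ fits it strictly better than the Gaussian. Every shock with $\mathbb E\varepsilon_{j,t}^4\in(3,\infty]$ is detectable (Lemma A.2).

### 2.2. Consistency and asymptotic normality

Order the shocks so that the first $d$ are the detectable ones, and put
$$
\mathcal B=\big\{B_0\operatorname{diag}(I_d,O)\,S:\ O\text{ orthogonal},\ S\text{ a signed permutation matrix}\big\}.
$$

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\nu_0\ge4$.*

1. *With $(\sigma,\nu)$ concentrated out, $\mathbb E\mathcal L_T$ is maximized exactly when $\Pi=\Pi_0$ and $W^{-1}$ belongs to $\mathcal B$ up to the scale of its columns.*
2. *For both estimators, $\operatorname{dist}(\hat B_T,\mathcal B)\to0$ almost surely.*
3. *At a maximizer of $\mathbb E\mathcal L_T$, every fitted shock with finite $\nu_i$ is a multiple of a single structural shock.*

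*In particular, if at least $n-1$ shocks have positive (possibly infinite) excess kurtosis, then $\hat B_T\to B_0$ almost surely, up to the signs and order of its columns.*

*Proof.* See Appendix B.2.

**Remark 2.1 (Two fitted Gaussians).** The impact column of a detectable shock, and hence its impulse response at any fixed horizon, is consistently estimated however many other shocks are undetectable. On the undetectable block the limiting criterion is exactly flat under rotations, even if those shocks are far from Gaussian. Under Assumptions 2.1 and 2.2, misspecification can therefore leave columns undetermined, but it cannot make a false impact matrix strictly preferable.

Symmetrization by differencing is a familiar device (Oja, Sirkiä and Eriksson, 2006). Here it removes Assumption 2.2.

**Corollary 2.1 (Skewed shocks).** *Let Assumption 2.1 hold, and let at least $n-1$ shocks have positive excess kurtosis. Apply the two-step estimator, with $\nu_0\ge4$, to $(\hat u_t-\hat u_{t-1})/\sqrt2$ in place of the least squares residuals $\hat u_t$. Then $\hat B_T\to B_0$ almost surely, up to signs and order.*

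*Proof.* See Appendix B.2.

The curvature condition needed for asymptotic normality also follows, and does not have to be assumed. For a best fit $(\sigma_i,\nu_i)$ to shock $i$, put $a_i=1/(\nu_i+1)$ and
$$
\psi_i(x)=\frac{x}{(1-a_i)\sigma_i^2+a_ix^2},\qquad\kappa_i=\mathbb E\psi_i'(\varepsilon_{i,t}).
$$

**Proposition 2.1.** *Let the conditions of Theorem 2.1 hold, with $d\ge n-1$. Reorder and rescale the rows of the two-step estimator so that $\hat WB_0=I+\hat E$, where $\hat E\to0$ has zero diagonal. Then $\hat E=O_p(T^{-1/2})$. If every shock has a unique best fit, then $\kappa_i\kappa_j>1$ for $i\ne j$, and*
$$
T^{1/2}\begin{pmatrix}\hat E_{ij}\\ \hat E_{ji}\end{pmatrix}
=-\begin{pmatrix}\kappa_i&1\\1&\kappa_j\end{pmatrix}^{-1}T^{-1/2}\sum_{t=1}^T\begin{pmatrix}\psi_i(\varepsilon_{i,t})\varepsilon_{j,t}\\ \psi_j(\varepsilon_{j,t})\varepsilon_{i,t}\end{pmatrix}+o_p(1).
$$
*In that case $T^{1/2}\hat E$ is asymptotically normal, including when best fits lie at $\nu_0$ or at $\infty$.*

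*Proof.* See Appendix B.3.

## 3. An Entropy Power Inequality for Student-t Fits

Up to a constant, the negative of the concentrated limiting criterion at $\Pi_0$ is $\sum_ih(w_i'u_t)-\log|\det W|$. Criteria of this form separate independent sources when the squared scale functional is superadditive (Huber, 1985; Pham, 2000). For the true entropy, superadditivity is the Shannon–Stam inequality (Stam, 1959). That inequality does not imply the next one, since $h$ exceeds the entropy by an uncontrolled amount on both sides.

**Theorem 3.1.** *Let $\nu_0\ge4$. Let $X$ and $Y$ be independent, symmetric and continuously distributed, with finite variances. Then*
$$
N(X+Y)\ge N(X)+N(Y).
$$
*The inequality is strict if $X+Y$ has a best fit with finite $\nu$. Equality holds if and only if $N(X)=\mathbb EX^2$ and $N(Y)=\mathbb EY^2$.*

*Proof.* See Appendix B.1.

**Remark 3.1 (Why the degrees of freedom are estimated).** The proof uses the weighted form of the inequality, as in Lieb (1978). A fit to the sum with index $a=1/(\nu+1)$ is compared with fits to the summands whose indices start at $\lambda a$ and $(1-\lambda)a$. With this allocation, rare distant outliers contribute equally to both sides, and the comparison for two-point laws can be solved in closed form. The remaining difficulty is that large values of $X$ and $Y$ can cancel. We offset that loss by raising the second index.

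## 4. Likelihoods That Fail

The symmetric NIG density, used in the simulations and baseline application of Junare (2026), is
$$
f(x;\alpha,\delta)=\frac{\alpha\delta\,e^{\alpha\delta}\,\mathsf K_1\big(\alpha\sqrt{\delta^2+x^2}\big)}{\pi\sqrt{\delta^2+x^2}},
$$
where $\mathsf K_1$ is the modified Bessel function. As in that paper, we impose $\alpha\delta\ge c_0$ for some $c_0>0$ and include the Gaussian limit.

**Theorem 4.1.** *Let $n=2$, and replace the densities in (2.1) by one of the following:*

- *(a) symmetric NIG densities with estimated $(\alpha_i,\delta_i)$, for any $c_0>0$;*
- *(b) Student-t densities with any fixed $\nu_1,\nu_2\in[1,\infty)$;*
- *(c) Student-t densities with each $\nu_i$ estimated on $[1,\infty]$.*

*In each case there is a symmetric, compactly supported density with positive excess kurtosis such that, when both shocks have this density, the two-step estimator is inconsistent. Almost surely, it eventually stays outside a fixed neighborhood of the true unmixing matrix, for every choice of signs and order.*

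*Proof.* See Appendix B.4.

Part (a) does not conflict with results that assume NIG shocks. Near their Gaussian boundary, the symmetric NIG and Student-t families both depart from the normal along the fourth Hermite polynomial. The failure in (a) arises at the next order.

## 5. Conclusion

For independent, symmetric, continuously distributed shocks with finite variance, the Student-t likelihood with $\nu$ estimated on $[4,\infty]$ recovers every leptokurtic shock, whatever its shape. The symmetric NIG likelihood has no such guarantee.

Several questions remain open. We do not claim that four is the smallest admissible lower bound; Theorem 4.1 shows that one is too small. We have not treated skewed shocks without differencing, or skewed working densities. Finally, the results concern the global maximizer and do not exclude other local maxima.

## Appendix A. Preliminaries

### A.1. Convergence of the concentrated criterion

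Call a family of even densities $f(\cdot;\tau)$, with $\tau$ in a compact set, *regular* if $\rho=-\log f$ is jointly continuous and, for some $C$,
$$
|\rho(x;\tau)-\rho(x';\tau)|\le C|x^2-x'^2|,\qquad\rho(x;\tau)\ge2\log(1+|x|)-C.
$$

The Student-t family with $a=1/(\nu+1)\in[0,1/2]$ is regular. Up to a continuous function of $a$, its $\rho$ is $(2a)^{-1}\log(1+ax^2/(1-a))$, which is at least $\log(1+x^2/2)$.

The unit-variance symmetric NIG family with $\tau=1/(\alpha\delta)\in[0,1/c_0]$ is also regular. Its density is $\mathbb E\phi_V(x)$, where $\phi_v$ is the $\mathcal N(0,v)$ density and $V$ is inverse Gaussian with mean one and variance $\tau$. Each negative moment of $V$ is bounded in $\tau$. Hence $\rho$ is increasing and concave in $x^2$ with bounded slope at zero, and $f\le C(1+|x|)^{-3}$.

For any regular family, define $h$ as in Section 2.1, and let $h_T(w,\Pi)$ be its sample version for $w'u_t(\Pi)$.

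**Lemma A.1.** *Let Assumption 2.1 hold and the family be regular. Almost surely, $h_T(w,\Pi)$ converges to the continuous function $h(w'u_t(\Pi))$, uniformly over unit vectors $w$ and over $\Pi$ in a compact set. The minimizing scales eventually lie in a compact subset of $(0,\infty)$. The same holds for differenced residuals.*

*Proof.* For $\sigma$ in a compact set, the integrand is continuous with an integrable envelope, so the uniform ergodic theorem applies. For large $\sigma$, the criterion is at least $\log\sigma-C$.

Each $w'u_t(\Pi)$, and each first difference of it, is $w'u_t$ plus a function of the past, so it has no atom. Let $\chi_\eta(x)=\min\{1,(|x|/\eta-1)_+\}$. By Dini's theorem, some $\eta>0$ gives $\mathbb E\chi_\eta(w'u_t(\Pi))\ge4/5$ for all $(w,\Pi)$. By the uniform ergodic theorem, at least three quarters of the fitted values eventually exceed $\eta$ in absolute value, uniformly in $(w,\Pi)$. The criterion is then at least $\log\sigma+\frac32\log(\eta/\sigma)-C$, which diverges as $\sigma\to0$. The same bounds hold in expectation. ∎

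These bounds also show that $h(X)$ is attained for every continuously distributed $X$ with finite variance.

On the compact set of matrices with unit rows, $-\log|\det W|$ is continuous with values in $[0,\infty]$. Almost surely, therefore, sample maximizers exist for large $T$, and all their limit points maximize the limiting criterion. For the two-step estimator this criterion is evaluated at $\Pi_0$, since least squares is strongly consistent.

### A.2. The Student-t profile

For $a\in(0,1/2]$ and $\nu=1/a-1$, define
$$
K_a(X)=\inf_{s>0}\Big\{\log s+\frac1a\,\mathbb E\log\big(1-a+aX^2/s\big)\Big\},\qquad
\omega(a)=\log\frac{\nu\,\mathrm B(\frac12,\frac\nu2)^2(1+1/\nu)^{\nu+1}}{2\pi e}.
$$
Set $K_0(X)=\log\mathbb EX^2$ and $\omega(0)=0$. Inserting the Student-t density, with $s=\sigma^2$, gives
$$
\log N(X)=\min_{0\le a\le1/(\nu_0+1)}\{K_a(X)+\omega(a)\}.\tag{A.1}
$$
With $H(a)=-a\log a-(1-a)\log(1-a)$, a change of variable gives
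$$
aK_a(X)+H(a)=\inf_{r>0}\big\{\mathbb E\log(1+rX^2)-a\log r\big\}.\tag{A.2}
$$
The expression in braces is convex in $\log r$. We compare $\omega$ with
$$
\omega_0(a)=1+\frac{1-2a}{2a}\log(1-2a)=\sum_{m\ge1}\frac{(2a)^m}{m(m+1)}.
$$

**Lemma A.2.** *(i) $\omega(a)\ge a$, and $\omega(a)=a+O(a^2)$ as $a\to0$. (ii) $\omega-\omega_0$ is strictly increasing on $(0,1/5]$. (iii) If $\mathbb EX^2=1$ and $\mathbb EX^4\in(3,\infty]$, then $N(X)<1$.*

*Proof.* The integral representation of the digamma function gives
$$
\frac{d}{d\nu}\,2\log\mathrm B(\tfrac12,\tfrac\nu2)=-\int_0^\infty e^{-\nu t}\{1+\tanh(t/2)\}\,dt.
$$
Since $\nu\mathrm B(\frac12,\frac\nu2)^2\to2\pi$ as $\nu\to\infty$,
$$
\omega(a)=\int_0^\infty e^{-\nu t}\,\frac{\tanh(t/2)}t\,dt+\Big\{-\frac{\log(1-a)}a-1\Big\}.
$$

(i) We have $te^{-t}/2\le\tanh(t/2)\le t/2$. Each of the two terms is therefore at least $a/2$ and equals $a/2+O(a^2)$.

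(ii) Put $z=1/\nu\le1/4$. Differentiation gives
$$
\frac{d(\omega-\omega_0)}{d\nu}=\varphi(z)-\int_0^\infty e^{-\nu t}\{1+\tanh(t/2)\}\,dt,\qquad
\varphi(z)=\log(1+z)+\operatorname{artanh}z-\frac z{1+z}.
$$
Since $\tanh x\ge x-x^3/3$ for $x\ge0$, the integral is at least $z+z^2/2-z^4/4$. Also
$$
\varphi'(z)=1+z-z^2+3z^3-z^4\Big\{\frac{4+3z}{(1+z)^2}-\frac1{1-z^2}\Big\}\le1+z-z^2+3z^3.
$$
The derivative in $\nu$ is thus at most $-z^3/3+z^4<0$.

(iii) Put $Z=X^2-1$ and take $s=1$. Then $K_a(X)/a\le-\mathbb E[\{aZ-\log(1+aZ)\}/a^2]$. The integrand is nonnegative and tends to $Z^2/2$. By Fatou's lemma and (i),
$$
\limsup_{a\to0}\frac{K_a(X)+\omega(a)}a\le1-\frac{\mathbb EZ^2}2=\frac{3-\mathbb EX^4}2<0.\qquad∎
$$

## Appendix B. Proofs

### B.1. Proof of Theorem 3.1

In this subsection, $x=X^2$, $y=Y^2$, $u=x/(1+x)$, $v=y/(1+y)$ and $\ell(u)=-\log(1-u)$. Averaging over the sign of $XY$ gives $\mathbb E\log(1+(X+Y)^2)=\mathbb EL(x,y)$, where
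$$
L=\tfrac12\log P,\qquad P(x,y)=1+2x+2y+(x-y)^2=(1+x-y)^2+4y.
$$
Put $b(u)=u(3-2u)$, $q(u)=u(4-3u)$ and $\Delta(u)=q(u)-b(u)^2=4u(1-u)^3$. Then
$$
L(x,y)=\ell(u)+\ell(v)+k(u,v),\qquad k=\tfrac12\log Q,\qquad Q(u,v)=1-2b(u)v+q(u)v^2.
$$
The function $Q$ is symmetric, and
$$
q(u)Q(u,v)=\{b(u)-q(u)v\}^2+\Delta(u).\tag{B.1}
$$
Define $g(u)=\{b(u)^2-\Delta(u)\}_+$ for $u\le5/8$, and $g(u)=3/2$ for $u>5/8$.

**Lemma B.1 (The interaction term).**

1. *For all $u,v$, we have $k(u,v)\ge k_*(v):=-\frac32\ell(v)-\frac12\log(1-\frac34v)$.*
2. *For $u\le5/8$, we have $k(u,v)\ge-b(u)\ell(v)$, and $v\mapsto k(u,v)+g(u)\ell(v)$ is convex.*
3. *We have $g=0$ on $[0,1/4]$, and $g\le\frac53\ell$ everywhere.*

*Proof.* (1) Exchanging $u$ and $v$ in (B.1) gives $Q\ge\Delta(v)/q(v)=e^{2k_*(v)}$.

(2) Write $p=b-qv$. Then $k_v=-p/Q$ and $k_{vv}=(\Delta-p^2)/Q^2$. If $p<0$, then $p^2\le(q-b)^2=u^2(1-u)^2\le\Delta$, so $k_v\ge0$ and $k_{vv}\ge0$.

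If $p\ge0$, then
$$
bQ-p(1-v)=v\{b+q-2b^2-qv(1-b)\}.
$$
The expression in braces is affine in $qv\in[0,b]$. Its endpoint values are $u(1-u)\{8(1-u)^2-1\}$ and $\Delta$, both nonnegative. Hence $p(1-v)/Q\le b$, which says that $k_v\ge-b\ell'(v)$. Integrating from $v=0$ gives the first claim. When $p^2>\Delta$, we also have
$$
-(1-v)^2k_{vv}=\Big(1-\frac\Delta{p^2}\Big)\Big(\frac{p(1-v)}Q\Big)^2\le b^2-\Delta,
$$
which gives convexity.

(3) The function $(b^2-\Delta)/u=u(3-2u)^2-4(1-u)^3$ increases on $[0,1/2]$. It is negative at $1/4$ and equals $3/2$ at $1/2$. On $[1/2,5/8]$ it is at most $2$, while $\ell(u)/u\ge5/4$. For $u>5/8$, use $\ell(u)>0.9$. ∎

Fix $a\in(0,1/5]$. Rescale $X$ and $Y$ by a common factor so that $S=X+Y$ satisfies $\mathbb E[S^2/(1+S^2)]=a$. The infimum in (A.2) for $S$ is then attained at $r=1$, so
$$
aK_a(S)+H(a)=\mathbb EL(x,y).\tag{B.2}
$$
Put $\bar v=\mathbb Ev$, $\bar y=\bar v/(1-\bar v)$ and $D=\mathbb E\ell(v)-\ell(\bar v)\ge0$.

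**Lemma B.2 (A first bound).** *We have $\bar v\le a$, hence $\bar y\le1/4$, and*
$$
aK_a(S)\ge aK_a(Y)+\tfrac{43}{90}\,\mathbb E\ell(u).\tag{B.3}
$$
*This remains true if $X$ has atoms.*

*Proof.* The average of $S^2/(1+S^2)$ over the sign of $XY$ is $U=\{x+y+(x-y)^2\}/P$. It satisfies
$$
4U-1=\frac{3(x-y)^2+2x+2y-1}P=(4v-1)\,\theta(x,y)+\frac{3x^2}P,\qquad\theta(x,y)=1-\frac{4x+x^2}P.
$$
For $x>1/2$, the first expression shows that $U>1/4$. For $x\le1/2$, the function $\theta$ increases in $y$, and $4v-1$ changes sign at $y=1/3$. Hence $4U-1\ge(4v-1)\theta(x,1/3)$, where $0<\theta(x,1/3)\le1$. In both cases $\mathbb E[U\mid x]\ge\min(\bar v,1/4)$. Since $\mathbb EU=a<1/4$, we get $\bar v\le a$.

The line $\frac1{18}+\frac73v$ lies above $b(v)$ everywhere, and above $3/2$ for $v\ge5/8$. Lemma B.1, with the arguments exchanged, therefore gives $k(u,v)\ge-(\frac1{18}+\frac73v)\ell(u)$. By independence and $\bar v\le1/5$,
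$$
\mathbb EL\ge\mathbb E\ell(v)+\tfrac{43}{90}\mathbb E\ell(u).
$$
Now use (B.2), and (A.2) for $Y$ with $r=1$. ∎

Fix $\lambda\in(0,1/2]$, and put $a_1=\lambda a\le1/10$ and $a_2=(1-\lambda)a$. Let $x_0$ be the unique positive solution of $x(1+x-\bar y)=a_1P(x,\bar y)$, that is, of
$$
(1-a_1)x^2+(1-2a_1)(1-\bar y)x-a_1(1+\bar y)^2=0.
$$
The left side decreases in $a_1$ and $\bar y$, and it is positive at $(x,a_1,\bar y)=(0.201,\frac1{10},\frac14)$. Thus $x_0<0.201$. Define
$$
P_0=P(x_0,\bar y),\qquad\zeta=\frac{\bar y(1+\bar y-x_0)}{P_0}>0,\qquad\mu(x)=L(x_0,\bar y)+\log(1-a_1+a_1x/x_0).
$$

**Lemma B.3 (A Student-t minorant).** *For every $x\ge0$,*
$$
\mathbb E[L(x,y)\mid x]\ge\mu(x)+0.29\,\zeta g(u)+\{1-g(u)\}D.
$$

*Proof.* Lagrange's identity gives $P(x,\bar y)P_0=P_0^2(1-a_1+a_1x/x_0)^2+4\bar y(x-x_0)^2$. Using $-\log(1-z)\ge z$, we obtain
$$
m(x):=L(x,\bar y)-\mu(x)\ge\frac{2\bar y(x-x_0)^2}{P_0P(x,\bar y)}=\frac{2\zeta(x-x_0)^2}{(1+\bar y-x_0)P(x,\bar y)}.\tag{B.4}
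$$
For $u\le5/8$, Lemma B.1(2) and Jensen's inequality give $\mathbb E[L\mid x]\ge L(x,\bar y)+\{1-g(u)\}D$. In that range it suffices to prove $m\ge0.29\zeta g$.

*Case 1: $u\le1/4$.* Here $g=0$ and $m\ge0$.

*Case 2: $1/4\le u\le5/8$.* Put $s=u-3/8\in[-1/8,1/4]$. Since $P$ is convex in its second argument and $\bar y\le1/4$,
$$
(1-u)^2P(x,\bar y)\le\max\{1,\ 1+(1-u)(9-17u)/16\}\le1.15-0.6s.
$$
The last inequality holds at both endpoints, and hence throughout by convexity.

Since $1/3\le x\le5/3$, the ratio $(x-x_0)^2/(5/4-x_0)$ decreases in $x_0\in[0,0.201]$. Also $(1-u)(x-0.201)\ge0.249+1.2s>0$. Thus (B.4) yields
$$
\frac{m(x)}\zeta\ge\frac{2\,(0.249+1.2s)^2}{1.049\,(1.15-0.6s)}.\tag{B.5}
$$
On the other hand,
$$
b^2-\Delta=\tfrac{177}{512}+\tfrac{53}{16}s+\big(\tfrac34-12s+8s^2\big)s^2\le0.346+3.3125s+2.375s^2.
$$
Multiplying out gives
$$
(b^2-\Delta)(1.15-0.6s)\le0.399+3.6s+s^2\le6.55\,(0.249+1.2s)^2.
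$$
In the last step, the difference exceeds $0.007+0.31428s+8.432s^2$, which has negative discriminant. Since $2/(1.049\times6.55)>0.29$, the claim follows.

*Case 3: $u>5/8$.* The function $k_*+\frac32\ell$ is convex. Lemma B.1(1) and Jensen's inequality therefore give
$$
\mathbb E[L\mid x]\ge\ell(u)+\ell(\bar v)+k_*(\bar v)-\tfrac12D.
$$
We must show that $\ell(u)+\ell(\bar v)+k_*(\bar v)-\mu(x)\ge0.435\zeta$.

The inequality $(1+x_0)(1+x_0-\bar y)\le P_0$ gives $a_1/x_0\le1-a_1$. Hence $\ell(u)-\mu(x)$ is nondecreasing in $x$, and it suffices to take $x=5/3$. There the quantity equals $m(5/3)-\{k(5/8,\bar v)-k_*(\bar v)\}$.

By (B.5), $m(5/3)\ge0.57\zeta$. By (B.1),
$$
k(\tfrac58,\bar v)-k_*(\bar v)\le\frac{\bar v^2(\frac12-\frac{\bar v}8)^2}{2\Delta(\bar v)}\le\frac{\bar y(1+\bar y)^2}{32}\le0.05\,\bar y.
$$
Finally, with $z=1+\bar y-x_0\in[0.799,1.25]$, we have $\bar y/\zeta=z+4x_0/z\le2$. The quantity is therefore at least $0.47\zeta$. ∎

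**Lemma B.4 (The two-point calculation).**
$$
L(x_0,\bar y)-a_1\log x_0-a_2\log\bar y\ \ge\ A_*+\zeta-a_2-a_2\log(\zeta/a_2),
$$
*where*
$$
A_*=H(a)-a\omega_0(a)+a_1\{\omega_0(a_1)-\log\lambda\}+a_2\{\omega_0(a_2)-\log(1-\lambda)\}.
$$

*Proof.* Put $c=a_1+\zeta$ and $\xi=x_0-\bar y$. The definitions of $x_0$ and $\zeta$ give
$$
(1-c)P_0=1+x_0+\bar y,\qquad(1-2c)P_0=1-\xi^2>0,\qquad(a_1-\zeta)P_0=\xi(1+x_0+\bar y).
$$
Hence $\xi=(a_1-\zeta)/(1-c)$, and
$$
x_0=\frac{a_1(1-2a_1)}{(1-c)(1-2c)},\qquad\bar y=\frac{\zeta(1-2\zeta)}{(1-c)(1-2c)},\qquad P_0=\frac{(1-2a_1)(1-2\zeta)}{(1-c)^2(1-2c)}.
$$
Let $F(z)=(\frac12-z)\log(1-2z)$. For $0<z<\frac12-a_1$, define
$$
A(z)=F(a_1)+F(z)-F(a_1+z)-a_1\log a_1-z\log z-(1-a_1-z)\log(1-a_1-z).
$$
Substitution shows that
$$
L(x_0,\bar y)-a_1\log x_0-\zeta\log\bar y=A(\zeta),\qquad A'(\zeta)=-\log\bar y,\qquad A(a_2)=A_*.
$$
The left side of the lemma is thus $A(\zeta)+A'(\zeta)(a_2-\zeta)$. The function $A(z)+z\log z$ has second derivative
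$$
\frac2{1-2z}-\frac2{1-2a_1-2z}-\frac1{1-a_1-z}<0.
$$
Its tangent inequality at $\zeta$, evaluated at $a_2$, is the claim. ∎

**Completion of the proof.** Assume $N(X)\le N(Y)$. Put $M=N(X)+N(Y)$ and $\lambda=N(X)/M\le1/2$. We show that
$$
K_a(S)+\omega(a)>\log M\qquad\text{for every }a\in(0,1/(\nu_0+1)].\tag{B.6}
$$
This statement is scale invariant, so we may use the normalization (B.2).

If $\frac{43}{90}\mathbb E\ell(u)>-a\log(1-\lambda)$, then (B.3) and (A.1) give $K_a(S)+\omega(a)>\log N(Y)-\log(1-\lambda)=\log M$.

Otherwise, Lemma B.1(3) and $-\log(1-\lambda)\le2\lambda\log2$ give
$$
G:=\mathbb Eg(u)\le\tfrac53\cdot\tfrac{90}{43}\cdot\tfrac15\cdot2\lambda\log2<\lambda.
$$
Hence $a'=a_2/(1-G)$ lies in $[a_2,a)$ and is an admissible index.

Take $s=x_0$ in the definition of $K_{a_1}(X)$, and $s=\bar y$ in that of $K_{a'}(Y)$. This gives
$$
\mathbb E\mu(x)\ge L(x_0,\bar y)-a_1\log x_0+a_1K_{a_1}(X),\qquad K_{a'}(Y)\le\log\bar y+D/a'.
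$$
For the second bound, write $1-a'+a'y/\bar y=(1+y)\{(1-a')(1-v)+a'v/\bar y\}$. The factor in braces has mean $1-\bar v$, so Jensen's inequality bounds the expected logarithm of the product by $D$.

The second bound says that $(1-G)D\ge a_2\{K_{a'}(Y)-\log\bar y\}$. Taking expectations in Lemma B.3 and applying Lemma B.4, we find
$$
\begin{aligned}
\mathbb EL&\ge A_*+a_1K_{a_1}(X)+a_2K_{a'}(Y)+(1+0.29G)\zeta-a_2-a_2\log(\zeta/a_2)\\
&\ge A_*+a_1K_{a_1}(X)+a_2K_{a'}(Y)+a_2\log(1+0.29G),
\end{aligned}\tag{B.7}
$$
where the second line minimizes over $\zeta>0$.

The last term covers the cost of changing the index from $a_2$ to $a'$. In the series for $\omega_0$, use $a'\le1/5$ and $1-(1-G)^m\le mG$, keeping the exact value for $m=2$. Since $G\le1/2$,
$$
\omega_0(a')-\omega_0(a_2)\le\big(\tfrac52\log\tfrac53-1\big)G-\tfrac2{75}G^2\le0.29G-\tfrac12(0.29G)^2\le\log(1+0.29G).
$$
Write $J_a=K_a+\omega_0(a)$. Then (B.2) and (B.7) give
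$$
J_a(S)\ge\lambda\{J_{a_1}(X)-\log\lambda\}+(1-\lambda)\{J_{a'}(Y)-\log(1-\lambda)\}.
$$
Both $a_1$ and $a'$ are smaller than $a$. By Lemma A.2(ii), the inequality becomes strict when $\omega_0$ is replaced by $\omega$. By (A.1), each expression in braces is then at least $\log M$. This proves (B.6).

The minimum in (A.1) for $S$ is attained. If it is attained at some $a>0$, then $N(S)>M$. If it is attained at $a=0$, then $N(S)=\mathbb EX^2+\mathbb EY^2\ge M$. So $N(S)\ge M$, and equality forces $N(X)=\mathbb EX^2$ and $N(Y)=\mathbb EY^2$. Conversely, these two identities give $N(S)\le\mathbb ES^2=M$. ∎

### B.2. Proofs of Theorem 2.1 and Corollary 2.1

*The autoregressive coefficients.* We have $w'u_t(\Pi)=Y+X$, where $Y=w'u_t$ is symmetric and independent of $X=w'(\Pi_0-\Pi)z_t$. Giving $X$ an independent random sign leaves the law of $|X+Y|$ unchanged.

Unless $X=0$ almost surely, (B.3) then gives $K_a(X+Y)>K_a(Y)$ for every admissible $a>0$. The same is clear for $a=0$. Since the minimum is attained, $N(X+Y)>N(Y)$. Both $W$ and $\mathbb Ez_tz_t'$ are nonsingular, so if $\Pi\ne\Pi_0$ this strict inequality holds for some row. Every maximizer therefore has $\Pi=\Pi_0$.

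*The impact matrix.* Put $A=WB_0$ and $N_j=N(\varepsilon_{j,t})$. Maximizing the limiting criterion amounts to minimizing $\prod_iN((A\varepsilon_t)_i)/(\det A)^2$. By Theorem 3.1, induction and Hadamard's inequality,
$$
\prod_iN\big((A\varepsilon_t)_i\big)\ \ge\ \prod_i\sum_jA_{ij}^2N_j\ \ge\ (\det A)^2\prod_jN_j.\tag{B.8}
$$
Diagonal $A$ attains equality.

Suppose equality holds, and that row $i$ has at least two nonzero entries, including $A_{ij}$. Split $(A\varepsilon_t)_i$ into $A_{ij}\varepsilon_{j,t}$ and the remainder. Theorem 3.1 must hold with equality for this split. So $N_j=1$, and this row has no best fit with finite $\nu$. This proves part 3.

It follows that a row involving a detectable shock involves no other shock. By nonsingularity, each detectable shock has exactly one such row. The remaining rows involve only shocks with $N_j=1$, and equality in Hadamard's inequality makes them orthogonal.

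Conversely, every such $A$ attains equality in (B.8). On the remaining rows, $N$ is at least the variance by Theorem 3.1, and it never exceeds the variance. This proves part 1.

Part 2 follows from Appendix A.1 and the convergence of the residual second moments. The final statement follows from Lemma A.2(iii), since an orthogonal block of size one is a sign.

*The corollary.* The components of $(\varepsilon_t-\varepsilon_{t-1})/\sqrt2$ are independent, symmetric and continuously distributed, with unit variance. Their excess kurtoses are half the original ones. Apply (B.8), its equality case and Lemma A.1 to the differenced series. ∎

### B.3. Proof of Proposition 2.1

Let $Z$ be standard normal and independent of $\varepsilon_{i,t}$. Then $N(Z)=1$, and Theorem 3.1 gives $N(\varepsilon_{i,t}+\sqrt\gamma Z)\ge N_i+\gamma$.

Now hold any best fit to $\varepsilon_{i,t}$ fixed. Since $\psi_i'$ is bounded and continuous, a Taylor expansion gives $\log N(\varepsilon_{i,t}+\sqrt\gamma Z)\le\log N_i+\gamma\kappa_i+o(\gamma)$. Letting $\gamma\to0$ yields $\kappa_i\ge1/N_i$. Thus $\kappa_i\kappa_j\ge1/(N_iN_j)>1$, uniformly over best fits. The first-order condition for the scale gives $\mathbb E[\psi_i(\varepsilon_{i,t})\varepsilon_{i,t}]=1$.

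Adding a multiple of row $j$ to row $i$ leaves $\det W$ unchanged. The estimator therefore satisfies
$$
T^{-1}\sum_t\hat\psi_i(\hat\varepsilon_{i,t})\hat\varepsilon_{j,t}=0\quad(i\ne j),\qquad
\hat\varepsilon_t=(I+\hat E)\{\varepsilon_t-B_0^{-1}(\hat\Pi-\Pi_0)z_t\}.
$$
Here $\hat\psi_i$ uses $(\hat\sigma_i,\hat a_i)$, which approaches the set of best fits, and $\hat\Pi-\Pi_0=O_p(T^{-1/2})$.

Expand in $\hat E$ and $\hat\Pi$, holding $\hat\psi_i$ fixed. Since $|\psi_i(x)|\le C|x|$ and $|\psi_i'|\le C$ on compact parameter sets, the derivatives obey a uniform law of large numbers. By independence and symmetry, their only nonzero limits are those for $\hat E_{ij}$ and $\hat E_{ji}$. Hence
$$
0=T^{-1}\sum_t\hat\psi_i(\varepsilon_{i,t})\varepsilon_{j,t}+\kappa_i\hat E_{ij}+\hat E_{ji}+o_p\big(\|\hat E\|+T^{-1/2}\big),
$$
with $\kappa_i$ evaluated at a best fit nearest to the estimate.

The functions $xy/\{(1-a)\sigma^2+ax^2\}$, evaluated at $(\varepsilon_{i,t},\varepsilon_{j,t})$, have mean zero for every $(\sigma,a)$. On compact parameter sets they form a VC-subgraph class with square-integrable envelope $C|xy|$, and they are $L^2$-continuous in the parameters. The class is therefore Donsker (van der Vaart and Wellner, 1996, Sections 2.5–2.6).

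So the first term is $O_p(T^{-1/2})$. When the best fit is unique, $\hat\psi_i$ may be replaced by $\psi_i$ with error $o_p(T^{-1/2})$. Solving the two equations for each pair $(i,j)$ completes the proof. ∎

### B.4. Proof of Theorem 4.1

Let $X_R$ be symmetric, with $|X_R|$ uniform on $[1,1+1/R]$ with probability $1-p_R$, and uniform on $[R,R+1]$ with probability $p_R$. For each choice of $p_R$ below, its kurtosis diverges as $R\to\infty$.

Let $Y_R=(X_R+X_R')/\sqrt2$, where $X_R'$ is an independent copy. A 45-degree rotation preserves the determinant and gives two components distributed as $Y_R$. By Appendix A.1, it suffices to show that $h(Y_R)<h(X_R)$ for large $R$, with $h$ computed in the relevant family.

As $R\to\infty$, the laws converge to those of $X_\infty$ and $Y_\infty$. Here $X_\infty^2=1$, and $Y_\infty^2$ is uniform on $\{0,2\}$.

**Part (a).**

*Step 1: expansion near the Gaussian.* Put $\eta=\alpha^{-2}$ and $r=\alpha/\delta$. We use
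$$
\mathsf K_1(z)=\sqrt{\frac\pi{2z}}\,e^{-z}\Big\{1+\frac3{8z}-\frac{15}{128z^2}+O(z^{-3})\Big\}.
$$
Uniformly for bounded $x$ and $r\in[1/2,2]$, this gives
$$
\begin{aligned}
-\log f(x)={}&\tfrac12\log\frac{2\pi}r+\frac{rx^2}2+\eta\Big(-\frac{r^3x^4}8+\frac{3r^2x^2}4-\frac{3r}8\Big)\\
&+\eta^2\Big(\frac{r^5x^6}{16}-\frac{3r^4x^4}8+\frac{3r^3x^2}{16}+\frac{3r^2}{16}\Big)+O(\eta^3).
\end{aligned}
$$
Take expectations under a bounded law with second moment one and higher moments $\mu_4,\mu_6$. Minimizing over $r\in[1/2,2]$ gives
$$
h_0+\frac{3-\mu_4}8\,\eta+\Big\{\frac{\mu_6}{16}-\frac{3\mu_4}8+\frac38-\frac{9(3-\mu_4)^2}{64}\Big\}\eta^2+O(\eta^3),\qquad h_0=\tfrac12\log(2\pi e).
$$
For $X_\infty$ at tail parameter $\alpha$, and for $Y_\infty$ at tail parameter $\alpha/\sqrt2$, these minima are respectively
$$
h_0+\frac\eta4-\frac{\eta^2}2+O(\eta^3)\qquad\text{and}\qquad h_0+\frac\eta4-\frac{17\eta^2}{16}+O(\eta^3).\tag{B.9}
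$$
The second is strictly smaller for large $\alpha$.

*Step 2: outliers fix the tail parameter.* Take $p_R=m/R$ for a small $m>0$, and define
$$
\Gamma(m)=\inf_{\alpha\delta\ge c_0}\{-\log f(1)+m\alpha\}.
$$
We have $f(1)=\mathbb E\phi_V(1)\le e^{-h_0}$, where $V$ has Laplace transform $\exp\{-\delta(\sqrt{\alpha^2+2s}-\alpha)\}$. Near-equality forces $V\to1$ in probability. Evaluating the transform at $s=1$ and $s=2$ shows that then $\alpha\to\infty$ and $\delta/\alpha\to1$.

By (B.9), $\Gamma(m)\to h_0$ as $m\to0$. For small $m$, the infimum is therefore attained, with $r\in[1/2,2]$, at some $\alpha_m$, and $\alpha_m\to\infty$ as $m\to0$.

*Step 3: the true shocks.* Put $q_x=\sqrt{\delta^2+x^2}$. Since $e^z\mathsf K_1(z)$ decreases, $\log\{f(1)/f(R)\}\ge\alpha(q_R-q_1)$. Since $f$ decreases in $|x|$,
$$
-\mathbb E\log f(X_R)\ge-\log f(1)+p_R\,\alpha(q_R-q_1).
$$
If the left side is at most $\Gamma(m)$, Step 2 gives $\delta\le2\alpha$. The last term is then at least
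$$
\frac{m\alpha(1-R^{-2})}{1+(4\alpha+1)/R}.
$$
This expression increases in $\alpha$ and converges to $m\alpha$ uniformly on bounded sets. Hence $\liminf_Rh(X_R)\ge\Gamma(m)$. Gaussian fits are covered as limits of NIG fits.

*Step 4: the rotated shocks.* Fit $Y_R$ with tail parameter $\alpha_m/\sqrt2$ and the minimizing $r$ from Step 1. This fit is admissible for small $m$.

With probability $2m/R+O(R^{-2})$, we have $|Y_R|=R/\sqrt2+O(1)$, and these values contribute $m\alpha_m+o(1)$. Two simultaneous outliers contribute $O(1/R)$. By (B.9), $\limsup_Rh(Y_R)<\Gamma(m)$ for small $m$.

**Part (b).** Take $p_R=R^{-3}$. For any fixed $a\in(0,1/2]$, we have $K_a(X_R)\ge K_a(X_\infty)=0$. The choice $s=1$ gives
$$
\limsup_RK_a(Y_R)\le\frac{\log(1-a^2)}{2a}<0.
$$
Apply this to both fixed indices.

**Part (c).** Take $p_R=1/(16\log R^2)$, and use (A.1) with $a\le1/2$. For $Y_R$, choose $a=1/2$, let $R\to\infty$, and then let $s\to0$. Since $\omega(1/2)=\log(2\pi/e)$,
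$$
\limsup_R\log N(Y_R)\le\log(\pi/e)+\tfrac14<0.4.
$$
For $X_R$, the objective at $(a,s)$ is at least
$$
\Big\{\log s+\frac1a\log\Big(1-a+\frac as\Big)+\omega(a)\Big\}+\frac{p_R}a\log\Big(1+\frac{a(R^2-1)}{(1-a)s+a}\Big).
$$
The first term is at least $\omega(a)\ge a$. It exceeds $1/2$ unless $s$ lies in a fixed compact subset of $(0,\infty)$.

On that set, the second term is at least $(p_R/a)\log\{1+ca(R^2-1)\}$ for some $c>0$. This bound decreases in $a$, and it converges to $1/(16a)$ uniformly on $[1/8,1/2]$. For $a\le1/8$, its lower limit is thus at least $1/2$. For $a\ge1/8$, we have $a+1/(16a)\ge1/2$. Therefore $\liminf_R\log N(X_R)\ge1/2>0.4$. ∎
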